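\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Polynomial-Time Approximation of Bayesian Nash Equilibrium in Analytic Bayesian Games with One-Dimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a fully polynomial-time approximation scheme for the Bayesian Nash Equilibrium (BNE) of general-sum games with fixed numbers of players and actions, one-dimensional types, and a prior density and utilities that are analytic in the types with a fixed bound. In time polynomial in $1/\eps$, it finds a pure $\eps$-BNE whose welfare is at least that of the best exact BNE minus $\eps$. Types may be correlated, values may be interdependent, and no monotonicity is assumed. Moreover, under the Exponential Time Hypothesis, a class of games defined by derivative bounds admits such a scheme if and only if the types are one-dimensional and the bounds are analytic. The scheme rests on an algorithm that finds an exact BNE of a game with one-dimensional types and polynomial data of degree $k$ in time singly exponential in $k$.
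\end{abstract}

\section{Introduction}
Bayesian games \cite{harsanyi} are the standard model of private information in auctions \cite{krishna} and in security \cite{hz20}. A valuation or a signal is usually a real number, so these games have infinitely many types even when they have few actions. An equilibrium exists under mild conditions \cite{mw}, but the methods that compute one depend on special structure. Athey \cite{athey} uses single crossing, Reeves and Wellman \cite{rw} use piecewise linear payoffs, and Rabinovich et al.\ \cite{rab} apply fictitious play to private values. Filos-Ratsikas et al.\ \cite{fpa} obtain a polynomial-time algorithm for first-price auctions with independent piecewise polynomial priors and fixed numbers of bidders and bids. For general games, one can restrict the strategies \cite{armantier} or discretize the types. Huang and Zhu \cite{hz} show that equilibria of the discretized games converge along a subsequence. They refine the grid until an $\eps$-BNE appears, and they point out that their theorem gives no guarantee at any finite step.

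In this paper, we determine when the best equilibrium of such a game can be approximated in time polynomial in $1/\eps$. The numbers of players and actions are fixed throughout. Suppose that each type lies in an interval, and that the density and the utilities are analytic with a given bound. Then, in polynomial time, we list pure $\eps$-BNE that reproduce the payoffs of \emph{every} exact BNE within $\eps$ (Theorem~\ref{thm:scheme}). This covers, for example, all truncated normal priors with polynomial utilities. Under the Exponential Time Hypothesis (ETH), no polynomial scheme for the best equilibrium exists if the types have two or more dimensions, or if the derivative bounds outgrow the analytic ones, however slowly (Theorem~\ref{thm:dichotomy}). Under the analogous hypothesis for PPAD, even one $\eps$-BNE cannot be found in polynomial time for analytic games with two-dimensional types, or for Gevrey classes of order greater than one (Theorem~\ref{thm:lower}).

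We know of no earlier polynomial-time scheme for general-sum games at this level of generality, and the natural adaptations of known methods do not give one. A grid of order $1/\eps$ types, solved by support enumeration, takes time exponential in $1/\eps$. An analytic game is close to a polynomial game of degree $k=O(\log(1/\eps))$. The enumeration methods for games of low rank \cite{lmm,sop,alsv} then take time $(1/\eps)^{O(k)}$. One can also treat the cutoffs of the strategies as the unknowns of a polynomial system, as in \cite{fpa}. Without monotonicity there are of order $k$ cutoffs, and the cost $k^{O(k)}$ is still superpolynomial in $1/\eps$.

Our unknowns are instead the coefficients of polynomials whose roots are the cutoffs. The moments of a strategy then satisfy quadratic equations, a relation that is classical in Markov's moment problem \cite{kn}. The difficulty is that the roots must be real, correctly ordered, and consistent with best responses. We do not impose these conditions. We build algebraic sets of bounded degree in $O(k)$ variables on whose connected components the conditions either hold everywhere or fail everywhere, and we test one point of each component. This takes time $2^{O(k)}$ (Theorem~\ref{thm:exact}). The constancy argument is the delineability principle of Collins \cite{collins}, and the test points come from the critical point method \cite{renegar,bpr}. The lower bounds transfer the hardness of finite games \cite{gz,rub} to smooth games, with gate gadgets in the style of \cite{dgp}.

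\section{Bayesian Games with Smooth Utilities}
A game $\Gamma$ has $N\geq2$ players. Each player $i$ has the actions $1,\dots,L$, where $L\geq 2$, and a private type $\theta_i\in[0,1]^D$. The type profile $\theta$ has a density $b$, and $\bar u_i^a(\theta)$ is the utility of player $i$ under the action profile $a$. As in \cite{hz}, we absorb the prior and work with the \emph{weighted utilities} $u_i^a:=b\,\bar u_i^a$, which we assume to be continuous. A behavioral strategy specifies measurably the probability $\sigma_i(x|t)$ that type $t$ takes action $x$. For a strategy profile $\sigma$, define
\begin{equation}\label{eq:pi}
\pi_i^x(t;\sigma):=\sum_{a:\,a_i=x}\int u_i^a(t,\theta_{-i})\prod_{l\neq i}\sigma_l(a_l|\theta_l)\,d\theta_{-i}.
\end{equation}
This is the conditional expected utility of action $x$, multiplied by the marginal density of $t$.

A \emph{statistic} is a family $w=(w^a)$ of functions of $\theta$. Its value at $\sigma$ is
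\begin{equation}\label{eq:W}
W(\sigma):=\sum_a\int w^a(\theta)\prod_{l}\sigma_l(a_l|\theta_l)\,d\theta .
\end{equation}
The choice $w=u_i$ gives the expected utility $U_i(\sigma)$, and $w=\frac1N\sum_i u_i$ gives the \emph{welfare}.

\begin{definition}[$\eps$-BNE]
Let $\eps\geq0$. A profile $\sigma$ is an \emph{interim $\eps$-BNE} if, for all $i,x,y$ and almost every $t$,
\begin{equation}\label{eq:interim}
\sigma_i(x|t)>0\ \Longrightarrow\ \pi_i^x(t;\sigma)\geq\pi_i^y(t;\sigma)-\eps .
\end{equation}
It is an \emph{ex ante $\eps$-BNE} if no player $i$ can raise $U_i$ by more than $\eps$ by deviating.
\end{definition}

The interim notion implies the ex ante notion, which is the one used in \cite{hz}. For $\eps=0$, both define a BNE, and a BNE exists by \cite{mw}. If the marginal densities are at least $b_0>0$, then \eqref{eq:interim} bounds the conditional regret of a type by $\eps/b_0$. Our algorithms attain the interim notion, and our lower bounds hold for the ex ante notion.

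\begin{definition}[Smoothness Class]
Let $R=(R_j)_{j\geq1}$ be non-decreasing with $R_1\geq1$. A $C^\infty$ function on a unit cube is \emph{$R$-smooth} if it is bounded in absolute value by $1$, and each partial derivative of order $j\geq1$ is bounded in absolute value by $j!\,R_j^{\,j}$. The class $\G(N,L,D,R)$ consists of the games whose weighted utilities are all $R$-smooth.
\end{definition}

Bounded sequences $R$ correspond to analytic functions. In particular, by Cauchy's estimates, a game whose density and utilities are analytic in a neighborhood of the cube belongs to a class with constant $R$ after its utilities are scaled. For rational $\rho\geq1$ and $\beta\geq0$, write $R^{\rho,\beta}_j:=\rho j^\beta$. The case $\beta=0$ is analytic, and $\beta>0$ gives the Gevrey class of order $1+\beta$.

We study two problems on a fixed class. The input of each is a game and a rational $\eps\in(0,1/2]$ of bit length $O(\log(1/\eps))$.
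\begin{itemize}
\item \textsc{Find}: output an ex ante $\eps$-BNE.
\item \textsc{Best}: output an ex ante $\eps$-BNE whose welfare is at least the welfare of every BNE minus $\eps$.
\end{itemize}
Algorithms are deterministic, time is counted in bit operations, and $\log$ has base $2$. A function is accessed by writing a rational point and an integer $\tau$ in unary, which returns its value within $2^{-\tau}$. The output strategies must be constant on finitely many boxes, with rational endpoints and probabilities.

\subsection{Equivalent Reformulation in Moment Form}\label{sec:moment}
In this subsection and in Section~\ref{sec:exact}, we let $D=1$ and assume that all weighted utilities and statistics are polynomials of degree at most $k\geq1$ in each variable. We call such a game a \emph{polynomial game of degree $k$}. Fix $\delta\geq0$, and define the moments and the \emph{gap polynomials}
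\[
m^x_{i,j}:=\int_0^1t^j\sigma_i(x|t)\,dt\quad(0\leq j\leq k),\qquad
g_i^{x,y}(t):=\pi_i^x(t;\sigma)-\pi_i^y(t;\sigma)+\delta\quad(x\neq y).
\]
By \eqref{eq:pi}, each $g_i^{x,y}$ has degree at most $k$ in $t$, and its coefficients are polynomials of degree at most $N-1$ in the moments. By \eqref{eq:W}, the value of a statistic is a polynomial of degree at most $N$ in the moments. A profile is an interim $\delta$-BNE if and only if, up to null sets, each player $i$ uses each action $x$ only on
\[
E_i^x:=\{t\in[0,1]:\ g_i^{x,y}(t)\geq0\ \text{for all }y\neq x\}.
\]

Put $K:=2L^2(k+1)$. The following lemma is a quantitative form of purification \cite{dww}.

\begin{lemma}[Pure Strategies with Few Cutoffs]\label{lem:pure}
For every interim $\delta$-BNE of a polynomial game of degree $k$, there is a pure interim $\delta$-BNE with the same moments in which every strategy is a step function with at most $K$ intervals.
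\end{lemma}
\begin{proof}
The sets $E_i^x$ depend only on the moments. Hence it suffices to fix a player $i$ and to find a step strategy with the given moments in
\[
\mathcal S:=\{\sigma_i:\ \sigma_i(x|t)=0\text{ for all $x$ and almost every }t\notin E_i^x\}.
\]
The set $\mathcal S$ is convex and weakly compact in $L^2$. Let $m(\sigma_i)$ be the vector of moments and let $Z:=m(\mathcal S)$. For $\mu\in Z$, define
\[
\Phi(\mu):=\max\Big\{\sum_{x=1}^L x\int_0^1t^{k+1}\sigma_i(x|t)\,dt:\ \sigma_i\in\mathcal S,\ m(\sigma_i)=\mu\Big\}.
\]
The function $\Phi$ is finite and concave on the convex set $Z$.

First let $\mu$ lie in the relative interior of $Z$. Then $\Phi$ has a supergradient $(\alpha^x_j)$ at $\mu$. A strategy that attains $\Phi(\mu)$ therefore maximizes
\[
\sum_x\int_0^1\sigma_i(x|t)\,q^x(t)\,dt,\qquad q^x(t):=x\,t^{k+1}-\sum_{j=0}^k\alpha_j^xt^j,
\]
over the whole of $\mathcal S$. For $x\neq y$, the polynomial $q^x-q^y$ has degree exactly $k+1$. The roots of these differences and of the nonzero gap polynomials cut $[0,1]$ into at most $1+\frac32L(L-1)(k+1)\leq K$ intervals. Inside each interval, the set $\{x:t\in E_i^x\}$ is constant and the $q^x$ are in a constant strict order. Thus the maximizer uses a single action almost everywhere on each interval.

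A general $\mu\in Z$ is a limit of relative interior points. Describe the corresponding step strategies by $K$ actions and the endpoints of $K$ possibly empty intervals. Along a subsequence, the actions are constant and the endpoints converge. The strategies then converge in $L^2$ to a step strategy in $\mathcal S$ with moments $\mu$.
\end{proof}

\begin{definition}[Code of a Strategy]
A tuple $(P^0,\dots,P^L)$ of monic real polynomials of degree $K$ is a \emph{code} if each $P^x$ has only real roots $c^x_1\leq\dots\leq c^x_K$, listed with multiplicity, and
\begin{equation}\label{eq:order}
0=c^0_1\leq c^1_1\leq\dots\leq c^L_1=c^0_2\leq c^1_2\leq\dots\leq c^L_2=c^0_3\leq\dots\leq c^L_K=1.
\end{equation}
It encodes the pure strategy that takes action $x$ on the intervals $(c^{x-1}_\nu,c^x_\nu)$, $1\leq\nu\leq K$.
\end{definition}

Every pure step strategy with $K$ possibly empty intervals has a code. If its $\nu$-th interval carries action $y$, let $c^x_\nu$ be the left endpoint for $x<y$ and the right endpoint for $x\geq y$.

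Write $P^x(t)=t^K+p^x_1t^{K-1}+\dots+p^x_K$, and let $s^x_j$ be the sum of the $j$-th powers of its roots. Since $k+1\leq K$, the sums $s_1^x,\dots,s_{k+1}^x$ are the unique solution of Newton's identities
\begin{equation}\label{eq:newton}
s^x_j+\sum_{l=1}^{j-1}p^x_l\,s^x_{j-l}+j\,p^x_j=0,\qquad1\leq j\leq k+1 .
\end{equation}
The moments of the encoded strategy are
\begin{equation}\label{eq:moments}
m^x_j=\frac{s^x_{j+1}-s^{x-1}_{j+1}}{j+1},\qquad0\leq j\leq k .
\end{equation}
These equations have degree at most two for every $k$.

\section{Exact BNE of Polynomial Games}\label{sec:exact}
It remains to handle the order conditions \eqref{eq:order} and the incentive conditions without introducing the roots as unknowns. Consider a finite list of real polynomials in $t$, and let $\xi_1<\dots<\xi_d$ be the distinct real roots of its nonzero members. The \emph{root table} of the list records the number $d$, the multiplicity of each $\xi_\nu$ in each nonzero member, and the sign of each member on each of the $d+1$ complementary open intervals. It does not record the values $\xi_\nu$. The next lemma is the principle behind \cite{collins}, and we include its short proof.

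\begin{lemma}[Constancy of Root Tables]\label{lem:table}
Let the coefficients of a list of real polynomials depend continuously on a point of a connected space. Suppose that each member has constant degree or is zero throughout, and that the product $H$ of the nonzero members has a constant number of distinct complex roots. Then the root table is constant.
\end{lemma}
\begin{proof}
It suffices to prove local constancy. At a given point, take disjoint closed discs centered at the distinct roots of $H$, so small that the discs with non-real centers miss the real axis. At nearby points, Rouch\'e's theorem shows that each nonzero member keeps its number of roots in each disc, counted with multiplicity. Every disc therefore contains a root of $H$. The number of distinct roots equals the number of discs, so every disc contains exactly one, and there are no others. In a disc with a real center, this root equals its conjugate and is real. Hence the real roots keep their order and their multiplicities in every member. The leading coefficients keep their signs, and these data determine the signs on the complementary intervals.
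\end{proof}

We use two standard results of real algebraic geometry.
\begin{itemize}
\item[(F1)] \emph{Sampling} (\cite{renegar}, \cite[Chapters 12--13]{bpr}). Given an integer polynomial in $n$ variables, of degree at most $d\geq2$ and with coefficients of at most $\tau$ bits, one can compute in time $\tau^{O(1)}d^{O(n)}$ a finite subset of its real zero set that meets every connected component. Each point is given as $(f_1(\xi)/f_0(\xi),\dots,f_n(\xi)/f_0(\xi))$. Here $f,f_0,\dots,f_n$ are explicitly listed univariate integer polynomials, and $\xi$ is a specified real root of $f$.
\item[(F2)] \emph{Decomposition of the plane} (\cite{collins}, \cite[Chapter 11]{bpr}). Given integer polynomials in two variables, one can compute a cylindrical decomposition of the plane into cells on which they have constant signs, with these signs and an algebraic point in each cell. The time is polynomial in their number, degrees and bit lengths. The points can be approximated to any given number of bits in polynomial time.
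\end{itemize}

\begin{theorem}[Exact BNE in Singly Exponential Time]\label{thm:exact}
Fix $N$, $L$ and $r\geq0$. Suppose that we are given a polynomial game of degree $k$, $r$ statistics of degree at most $k$ in each variable, a number $\delta\geq0$, and compact intervals $J_1,\dots,J_r$. Let all data be rational, of total bit length $\tau$. In time $2^{O(k)}\tau^{O(1)}$, one can decide whether there is an interim $\delta$-BNE with $W_l(\sigma)\in J_l$ for all $l$. If there is, one can compute in the same time such an equilibrium in pure strategies with $O(k)$ real algebraic cutoffs. In particular, the case $\delta=r=0$ yields an exact pure BNE.
\end{theorem}
\begin{proof}
For each player $i$, introduce as unknowns the coefficients of monic polynomials $P_i^0,\dots,P_i^L$ of degree $K$, and numbers $s^x_{i,j}$ subject to \eqref{eq:newton}. Define formal moments by \eqref{eq:moments}. Substituting them gives formal gap polynomials $g_i^{x,y}$ and formal values $W_l$. Impose $W_l\in J_l$ by equating $W_l-\min J_l$ and $\max J_l-W_l$ to the squares of two new unknowns. Consider the lists
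\[
\mathcal L_i:=\big(t,\ t-1,\ (P_i^x)_{0\leq x\leq L},\ (g_i^{x,y})_{x\neq y}\big).
\]

A \emph{shape} consists of two kinds of data. First, it declares each gap polynomial either to be zero or to have a specified degree in $\{0,\dots,k\}$. This determines the product $H_i$ of the nonzero members of $\mathcal L_i$ and its degree $d_i=O(k)$. Second, it specifies an integer $e_i\in\{0,\dots,d_i-1\}$ for each player. There are $(k+1)^{O(1)}$ shapes.

Given a shape, we add the following equations. We set to zero the coefficients of each gap polynomial above its declared degree, or all of them if it is declared zero. We require each declared leading coefficient, multiplied by a new unknown, to equal $1$. Finally, we introduce an unknown monic polynomial $G_i$ of degree $e_i$ and unknown polynomials $A_i,B_i,S_i,T_i$ of degree at most $d_i$, and we equate the coefficients of $t$ in
\begin{equation}\label{eq:gcd}
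H_i=G_iA_i,\qquad H_i'=G_iB_i,\qquad G_i=S_iH_i+T_iH_i'.
\end{equation}
Equations \eqref{eq:gcd} are solvable if and only if $\gcd(H_i,H_i')$ has degree $e_i$, that is, if and only if $H_i$ has exactly $d_i-e_i$ distinct complex roots.

Let $X$ be the real solution set of all the equations for this shape. There are $O(k)$ unknowns and $O(k)$ equations. Each $H_i$ is a product of at most $L^2+3$ polynomials, whose coefficients have degree at most $N-1$ in the unknowns. Hence the degrees of all the equations are bounded in terms of $N$ and $L$ alone.

Call a point of $X$ \emph{valid} if, for every $i$, the tuple $(P_i^0,\dots,P_i^L)$ is a code and $g_i^{x,y}\geq0$ on every interval where this code takes action $x$, for all $y\neq x$. At a valid point, the formal moments are the true moments of the encoded profile. That profile is therefore an interim $\delta$-BNE with $W_l\in J_l$ for all $l$. Conversely, suppose that such an equilibrium exists. By Lemma~\ref{lem:pure}, there is one whose strategies have codes. These codes determine a shape and extend to a valid point of its set $X$.

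Validity depends only on the root tables of the lists $\mathcal L_i$. Indeed, $P_i^x$ has only real roots if and only if its recorded multiplicities sum to $K$. In that case, the table identifies each $c^x_\nu$ among the ordered real roots of the list. It also identifies $0$ and $1$, as the roots of $t$ and $t-1$. Thus the table decides \eqref{eq:order}, and its recorded signs decide the inequalities $g_i^{x,y}\geq0$. The equations of $X$ ensure the hypotheses of Lemma~\ref{lem:table} on each connected component. Consequently, \emph{in each component of $X$, either all points are valid or none is.}

For each shape, clear denominators and apply (F1) to the sum of the squares of the equations. This polynomial has bounded degree in $O(k)$ variables, so the time is $2^{O(k)}\tau^{O(1)}$. The same bound holds for the total length of the output. For each sample point, substitute $f_1/f_0,f_2/f_0,\dots$ into the members of $\mathcal L_i$ and into all their derivatives in $t$, and clear denominators by an even power of $f_0$. Apply (F2) to the resulting polynomials in two variables, together with $f$. The cells above $\xi$ give the root table and the roots themselves, again in time $2^{O(k)}\tau^{O(1)}$.

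If some sample point is valid, output its profile. Otherwise no shape has a valid point, and the required equilibrium does not exist.
\end{proof}

\section{Embedding of Finite Games}\label{sec:embed}
We now prepare the lower bounds. In this section $D\geq1$ is arbitrary, there are two players, and their actions are labeled $0$ and $1$. The opponent of player $i$ is denoted by $i'$.

A \emph{network} consists of a set $V$ of $n$ nodes, divided into two sides $V_1$ and $V_2$, a marked node $o$, and a rational affine function
\[
h_v(z)=C_v+\sum_{v'\in V_{i'}}C_{v,v'}z_{v'}
\]
for each $v\in V_i$. We require $|h_v|\leq1$ on $[0,1]^V$, which gives $|C_v|\leq1$ and $\sum_{v'}|C_{v,v'}|\leq2$. A node can be viewed as a type in a finite game. It takes action $1$ with probability $z_v$ and gains $h_v(z)$ from this action. Its regret is
\[
\operatorname{reg}_v(z):=\max\{h_v(z)(1-z_v),\ -h_v(z)z_v\}.
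\]
We call $z\in[0,1]^V$ a \emph{$\delta$-solution} if all regrets are at most $\delta$. We call $z^*\in\{0,1\}^V$ a \emph{strict solution} if $(2z^*_v-1)h_v(z^*)\geq1/4$ for every $v$.

Fix a rational $0<\gamma\leq1/256$, and put
\begin{equation}\label{eq:M}
q:=\lceil n^{1/D}\rceil,\qquad \ell:=\lceil\log(4D/\gamma)\rceil,\qquad M:=2q\ell .
\end{equation}
Divide $[0,1]^D$ into $q^D$ equal cubes, and assign a different cube $Q_v$ to each node. We attach a kernel of Jackson type to each of these cubes.

\begin{lemma}[Concentrated Kernels]\label{lem:kernel}
There are trigonometric polynomials $\varphi_v$, of period $1$ and degree less than $M$ in each variable, such that $0\leq\varphi_v\leq(2M)^D$, $\int_{[0,1]^D}\varphi_v=1$, and
\begin{equation}\label{eq:leak}
\int_{[0,1]^D\setminus Q_v}\varphi_v\leq\gamma,\qquad\int_{Q_v}\sum_{v'\neq v}\varphi_{v'}\leq\gamma .
\end{equation}
\end{lemma}
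\begin{proof}
The function $F(t):=\big(\sin(2q\pi t)/(2q\sin\pi t)\big)^2$ is a trigonometric polynomial of degree $2q-1$. For $|t|\leq1/(8q)$ we have $F(t)\geq8/\pi^2\geq1/2$. Hence the integral of $F^\ell$ over a period is at least $2^{-\ell}/(4q)$. For $1/(2q)\leq|t|\leq1/2$ we have $F(t)\leq(4qt)^{-2}\leq1/4$. Hence the integral of $F^\ell$ over this range is at most $4^{1-\ell}/(4q)$.

Let $\psi:=F^\ell/\int_0^1F^\ell$. Its mass in the latter range is at most $2^{2-\ell}\leq\gamma/D$. Its Fourier coefficients have modulus at most $1$, so $\psi\leq2M$. Let $\varphi_v$ be the product of $D$ copies of $\psi$, one in each coordinate, translated to the center of $Q_v$. The first inequality in \eqref{eq:leak} follows from a union bound. By periodicity, the integrals $\int_{Q_v}\varphi_{v'}$ for $v'\neq v$ are the integrals of $\varphi_v$ over distinct cubes other than $Q_v$. This gives the second inequality.
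\end{proof}

For $\lambda>0$, let $\Gamma_\lambda$ be the game with the uniform prior and the utilities
\begin{equation}\label{eq:embed}
u_i^a(\theta):=\lambda a_i\sum_{v\in V_i}\varphi_v(\theta_i)\Big(C_v+a_{i'}\sum_{v'\in V_{i'}}C_{v,v'}\varphi_{v'}(\theta_{i'})\Big)
+4n\lambda\,\mathbf 1_{\{o\in V_{i'}\}}\,a_{i'}\varphi_o(\theta_{i'}).
\end{equation}
The last term does not affect incentives. It serves to make the welfare reveal the marked node. For a profile $\sigma$ and $v\in V_i$, put $z_v(\sigma):=\int\varphi_v(t)\sigma_i(1|t)\,dt$.

\begin{lemma}[Embedding]\label{lem:embed}
The game $\Gamma_\lambda$ has the following properties.
\begin{enumerate}
\item[(a)] It belongs to $\G(2,2,D,R)$ whenever
\begin{equation}\label{eq:lambda}
\frac1\lambda\geq7n(2M)^{2D}\max\Big\{1,\ \sup_{j\geq1}\frac{(2\pi M/R_j)^j}{j!}\Big\}.
\end{equation}
\item[(b)] If $\sigma$ is an ex ante $\lambda\gamma$-BNE, then $z(\sigma)$ is a $3\gamma$-solution.
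\item[(c)] For every strict solution $z^*$, there is a BNE $\sigma$ with $\|z(\sigma)-z^*\|_\infty\leq1/16$.
\item[(d)] Every profile satisfies $|U_1(\sigma)+U_2(\sigma)-4n\lambda z_o(\sigma)|\leq n\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $u_i^a/\lambda$ is a trigonometric polynomial of degree less than $M$ in each variable, and it is bounded by $7n(2M)^{2D}$. By Bernstein's inequality, each differentiation multiplies its supremum norm by at most $2\pi M$.

(b) Take any profile $\sigma$. Write $z=z(\sigma)$, $f=\sigma_i(1|\cdot)$ and $\Delta=\sum_{v\in V_i}h_v(z)\varphi_v$. Then $\pi_i^1-\pi_i^0=\lambda\Delta$. The largest gain of player $i$ from a deviation is therefore $\lambda I_i$, where
\[
I_i:=\int\max\{(1-f)\Delta,\,-f\Delta\}.
\]
The integrand is non-negative, so restricting the integral to $Q_v$ can only decrease it. For $v\in V_i$, the two inequalities in \eqref{eq:leak} give
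\[
I_i\geq\int_{Q_v}(1-f)\Delta\geq h_v(z)\int_{Q_v}(1-f)\varphi_v-\gamma\geq h_v(z)(1-z_v)-2\gamma .
\]
In the same way, $I_i\geq-h_v(z)z_v-2\gamma$. Hence
\begin{equation}\label{eq:reg}
\operatorname{reg}_v(z(\sigma))\leq I_i+2\gamma\qquad\text{for all }v\in V_i .
\end{equation}
In an ex ante $\lambda\gamma$-BNE we have $I_i\leq\gamma$, which proves (b).

(c) Let $\mathcal S_i$ be the set of strategies of player $i$ with $|z_v-z_v^*|\leq1/16$ for all $v\in V_i$. It is convex and weakly compact. It is nonempty, because it contains any strategy that takes action $z^*_v$ on each $Q_v$. If $\sigma_{i'}\in\mathcal S_{i'}$, then $(2z^*_v-1)h_v(z)\geq1/4-2/16=1/8$ for $v\in V_i$. A best response of player $i$ has $I_i=0$. By \eqref{eq:reg}, it satisfies $|z_v-z^*_v|\leq16\gamma\leq1/16$.

Thus the best response correspondence of $\Gamma_\lambda$ maps $\mathcal S_1\times\mathcal S_2$ into itself. Its values are nonempty and convex. Its graph is weakly closed, since each $U_i$ is a polynomial in the weakly continuous vector $z(\sigma)$. By the fixed point theorem of Glicksberg \cite{glicksberg}, such a correspondence on a nonempty compact convex set has a fixed point. This fixed point is the required BNE.

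(d) By \eqref{eq:embed}, $U_1+U_2=\lambda\sum_vz_vh_v(z)+4n\lambda z_o$.
\end{proof}

The \emph{size} of a 3-CNF formula is its number of variables plus its number of clauses.

\begin{lemma}[Networks from Formulas]\label{lem:sat}
From a 3-CNF formula of size $n_0$, one can construct in polynomial time a network with $O(n_0)$ nodes and the following properties. If the formula is satisfiable, some strict solution has $z^*_o=1$. If it is not, every $\frac1{64}$-solution has $z_o\leq1/8$.
\end{lemma}
\begin{proof}
Write the formula as a circuit of $O(n_0)$ binary AND and OR gates whose inputs are literals. For each variable, create two literal nodes $v\in V_1$ and $\bar v\in V_2$, with $h_v=\frac12-z_{\bar v}$ and $h_{\bar v}=\frac12-z_v$. Relays and gates with inputs $v',v''$ have the functions
\[
\text{relay: }z_{v'}-\tfrac34,\qquad
\text{OR: }\tfrac12\big(z_{v'}+z_{v''}-\tfrac12\big),\qquad
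\text{AND: }\tfrac12\big(z_{v'}+z_{v''}-\tfrac32\big).
\]
Place all gates in $V_1$. Pass each input of each gate through one or two relays, so that the sides alternate. Let $o$ be a relay that reads the output of the circuit. The truth values of the nodes under any assignment form a strict solution. This proves the first claim.

Now let $z$ be a $\frac1{64}$-solution. Then $h_v(z)\leq-1/8$ implies $z_v\leq1/8$. Declare a variable true if its node satisfies $z_v>5/8$. In that case $z_{\bar v}\leq1/8$, so every false literal has value at most $5/8$. We show by induction along the circuit that every false relay or gate has $h\leq-1/8$, and hence value at most $1/8$. A false relay has an input of value at most $5/8$, so $h\leq-1/8$. A false OR gate reads two false relays, so $h\leq\frac12(\frac14-\frac12)=-\frac18$. A false AND gate reads at least one false relay, so $h\leq\frac12(\frac98-\frac32)<-\frac18$. If the formula is unsatisfiable, then $o$ is false, and $z_o\leq1/8$.
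\end{proof}

\section{Approximation and Complexity}
In this section, we combine the two preceding sections to obtain upper and lower bounds for smooth games. Where \cite{hz} replaces the game by its values on a uniform grid, we replace it by a polynomial interpolant and keep the continuum of types.

\begin{lemma}[Interpolation]\label{lem:interp}
Fix $N$ and $\beta$, and let $0<\eta\leq1/2$. There is an integer $k$ with $\log(1/\eta)\leq k=O(\rho\log^{1+\beta}(\rho/\eta))$ such that the following holds. For every $R^{\rho,\beta}$-smooth $f$ on $[0,1]^N$, one can compute in time $k^{O(1)}$ a rational polynomial of degree at most $k$ in each variable that is uniformly within $\eta$ of $f$.
\end{lemma}
\begin{proof}
We use two properties of interpolation at $k+1$ Chebyshev points on $[-1,1]$ \cite[Theorems 7.2 and 15.2]{trefethen}. If the $\nu$-th derivative of a smooth function has total variation $Y$, and $1\leq\nu<k$, then the error is at most $4Y/(\pi\nu(k-\nu)^\nu)$. The interpolation operator has norm at most $1+\frac2\pi\ln(k+1)\leq k+1$.

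For an integer $j\geq2$, take $\nu=j-1$ and $k=j+\lceil jR_j\rceil$. After rescaling one variable of $f$ to $[-1,1]$, we have $Y\leq2^{1-j}j!\,R_j^{\,j}$. Since $j!\leq j^{j-1}$ and $k-\nu\geq jR_j$, the error of interpolation in this variable is at most $3R_j2^{-j}$. Interpolating in the $N$ variables successively gives an error of at most
\[
N(k+1)^{N-1}\cdot3R_j2^{-j}\leq3N(k+1)^N2^{-j}.
\]
Choose the least $j\geq2$ for which the right side is at most $\eta/2$. Since $k=O(\rho j^{1+\beta})$, we have $\log(1/\eta)\leq j=O(\log(\rho/\eta))$.

The Chebyshev coefficients of the interpolant are explicit cosine sums of $(k+1)^N$ values of $f$. Since $f$ is $\rho$-Lipschitz in each variable, they can be approximated by rationals within $\eta/(2(k+1)^N)$ in time $k^{O(1)}$. This adds an error of at most $\eta/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Approximation Scheme]\label{thm:scheme}
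Fix $N$, $L$, $r$ and $\beta$. Given a game in $\G(N,L,1,R^{\rho,\beta})$ and $r$ statistics that are $R^{\rho,\beta}$-smooth, one can compute in time
\[
2^{O(\rho\log^{1+\beta}(\rho/\eps))}
\]
a nonempty list of pure profiles with the following properties.
\begin{enumerate}
\item[(a)] Every listed profile has $O(\rho\log^{1+\beta}(\rho/\eps))$ rational cutoffs and satisfies \eqref{eq:interim} at every type.
\item[(b)] For every BNE $\sigma^*$, some listed $\sigma$ satisfies $|W_l(\sigma)-W_l(\sigma^*)|\leq\eps$ for all $l\leq r$.
\end{enumerate}
The problem \textsc{Best} can be solved within the same bound. In the analytic case $\beta=0$, the time is $(\rho/\eps)^{O(\rho)}$, which is polynomial in $1/\eps$ for fixed $\rho$.
\end{theorem}
\begin{proof}
Let $\eta:=\eps/8$. Apply Lemma~\ref{lem:interp} to all weighted utilities and statistics, and call the resulting polynomial game $\tilde\Gamma$. For every profile,
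\begin{equation}\label{eq:close}
|\tilde\pi_i^x(t;\sigma)-\pi_i^x(t;\sigma)|\leq\eta,\qquad|\tilde W_l(\sigma)-W_l(\sigma)|\leq\eta .
\end{equation}
Divide $[-2,2]^r$ into $O(\eps^{-r})$ closed boxes of side at most $\eta$. For each box, apply Theorem~\ref{thm:exact} to $\tilde\Gamma$ with $\delta=2\eta$, and keep the profile if one is returned. The total time is $2^{O(k)}$, because $k\geq\log(1/\eta)$.

By \eqref{eq:close}, every returned profile is an interim $4\eta$-BNE of $\Gamma$. Also by \eqref{eq:close}, every BNE $\sigma^*$ of $\Gamma$ is an interim $2\eta$-BNE of $\tilde\Gamma$. A box that contains $(\tilde W_l(\sigma^*))_l$ therefore returns a profile $\sigma$, and $|W_l(\sigma)-W_l(\sigma^*)|\leq3\eta$ for all $l$. Since a BNE exists, the list is nonempty.

Next, let $\omega:=1/\lceil(4\rho+8NLK)/\eps\rceil$, and round every cutoff down to a multiple of $\omega$. Give each endpoint the action of an adjacent nonempty interval. Each strategy changes on a set of measure at most $LK\omega$. Hence each $\pi_i^x(t;\sigma)$ and each $W_l(\sigma)$ changes by at most $2NLK\omega\leq\eps/4$, which proves (b).

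A type that takes action $x$ after rounding lies within $\omega$ of a closed interval of positive length on which $x$ was taken before. By continuity, $x$ was $4\eta$-optimal throughout that interval. The functions $\pi_i^x$ are $\rho$-Lipschitz in $t$. After rounding, the regret of this type is therefore at most
\[
4\eta+2\rho\omega+4NLK\omega\leq\eps ,
\]
which proves (a).

For \textsc{Best}, take the welfare as the only statistic, and output the profile from the highest interval that returns one. Before rounding, it satisfies $\tilde W(\sigma)\geq\tilde W(\sigma^*)-\eta$ for every BNE $\sigma^*$. After rounding, its welfare is at least $W(\sigma^*)-3\eta-\eps/4\geq W(\sigma^*)-\eps$.
\end{proof}

The lower bounds use two standard hypotheses. By the sparsification lemma \cite{ipz}, \emph{ETH} is equivalent to the existence of $c_0>0$ such that no algorithm decides 3-CNF formulas of size $n_0$ in time $O(2^{c_0n_0})$. \emph{ETH for PPAD} \cite{bpr16} asserts that the PPAD-complete problem \textsc{End-of-Line} requires time $2^{\tilde\Omega(n_0)}$ on instances of description length $n_0$. We need only that time $2^{O(n_0^{1-\kappa})}$ is impossible for every $\kappa>0$.

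We also use the following reduction of Rubinstein \cite{rub}, with its size as stated in \cite[Theorem 4.1]{anon}.
\begin{itemize}
\item[(F3)] There is a constant $\eta_0\in(0,1]$ with the following property. An \textsc{End-of-Line} instance of length $n_0$ can be transformed in polynomial time into a polymatrix game with $\tilde O(n_0)$ players, two actions per player, and pairwise payoffs in $[0,1]$. A solution of the instance can be recovered in polynomial time from any mixed profile in which every player has regret at most $\eta_0$.
\end{itemize}
In a polymatrix game, the payoff of a player is the sum of that player's pairwise payoffs against the others. We may take $\eta_0$ to be rational.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $D\geq1$ and $\beta\geq0$.
\begin{enumerate}
\item[(a)] Assume ETH. There is $c>0$ such that, for every $\rho$, no algorithm solves \textsc{Best} on $\G(2,2,D,R^{\rho,\beta})$ in time $2^{c(\rho\log^{1+\beta}(1/\eps))^D}$ for all small $\eps$.
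\item[(b)] Assume ETH. If $R$ is unbounded, no algorithm solves \textsc{Best} on $\G(2,2,1,R)$ in time polynomial in $1/\eps$.
\item[(c)] Assume ETH for PPAD. For every $\rho$ and every $\kappa\in(0,1)$, no algorithm solves \textsc{Find} on $\G(2,2,D,R^{\rho,\beta})$ in time $2^{O(\log^{D(1+\beta)-\kappa}(1/\eps))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case, we build a network with $n$ nodes, choose a power $\lambda$ of $1/2$ that satisfies \eqref{eq:lambda}, and run the supposed algorithm on $\Gamma_\lambda$ with $\eps:=\lambda\gamma$. Suppose that it takes time $T$ and returns $\sigma$. The functions in \eqref{eq:embed} are explicit trigonometric polynomials. Hence we can answer all queries, and compute $z(\sigma)$ to any fixed inverse polynomial accuracy, in time polynomial in $T$ and the description length of the network.

For (a) and (b), take the network of Lemma~\ref{lem:sat} and $\gamma=1/256$. If the formula is unsatisfiable, Lemma~\ref{lem:embed}(b) shows that $z(\sigma)$ is a $\frac1{64}$-solution, so $z_o(\sigma)\leq1/8$. If it is satisfiable, parts (c) and (d) of Lemma~\ref{lem:embed} give a BNE with $U_1+U_2\geq\frac{11}4n\lambda$. A solution of \textsc{Best} then has $U_1+U_2\geq\frac{11}4n\lambda-2\eps\geq\frac52n\lambda$, and part (d) gives $z_o(\sigma)\geq3/8$. Thus $z_o(\sigma)$ decides satisfiability. It remains to estimate $\eps$.

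(a) For $R=R^{\rho,\beta}$, we use $j^j\geq j!$ and $y^j/j!\leq e^y$ to obtain
\[
\frac{(2\pi M/R_j)^j}{j!}\leq\frac{(2\pi M/\rho)^j}{(j!)^{1+\beta}}\leq\exp\Big((1+\beta)(2\pi M/\rho)^{1/(1+\beta)}\Big).
\]
Suppose that $\gamma\geq n^{-2}$. Then $1/\gamma$ and the other factors in \eqref{eq:lambda} are polynomial in $n$, while $M\geq n^{1/D}$. For $n$ large in terms of $\rho$, we can therefore choose $\lambda$ with $\log(1/\eps)=O((M/\rho)^{1/(1+\beta)})$. By \eqref{eq:M},
\begin{equation}\label{eq:size}
\big(\rho\log^{1+\beta}(1/\eps)\big)^D\leq C\,n\log^D(1/\gamma),
\end{equation}
where $C$ depends only on $D$ and $\beta$. Since $\gamma$ is constant and $n=O(n_0)$, the supposed algorithm decides the formula in time $2^{O(cn_0)}n_0^{O(1)}$. The constant in the exponent does not depend on $\rho$. This contradicts ETH when $c$ is small.

(b) Let $\Lambda\geq1$ be any integer, and choose $j_0$ with $R_{j_0}\geq\Lambda$. Considering $j<j_0$ and $j\geq j_0$ separately gives
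\[
\sup_{j\geq1}\frac{(2\pi M/R_j)^j}{j!}\leq(2\pi M)^{j_0}e^{2\pi M/\Lambda}.
\]
Here $M=O(n_0)$, so we can choose $\lambda$ with $1/\eps\leq n_0^{O(j_0)}2^{O(n_0/\Lambda)}$. An algorithm with time $O(\eps^{-d})$ then decides the formula in time $n_0^{O(dj_0)}2^{O(dn_0/\Lambda)}$. This contradicts ETH when $\Lambda$ is a sufficiently large constant. The reduction uses only the two integers $\Lambda$ and $j_0$, so $R$ need not be computable.

(c) Take the polymatrix game of (F3), with $n_1=\tilde O(n_0)$ players. For each of its players $v$, create nodes $v\in V_1$ and $v'\in V_2$. Let $h_{v'}(z)$ be $1/n_1$ times the advantage of action $1$ over action $0$ for $v$, when the other players mix according to $z|_{V_1}$. Let $h_v(z):=z_{v'}-\frac12$, and mark any node.

Consider a $\delta$-solution. If $h_{v'}\geq4\delta$, then $z_{v'}\geq3/4$, so $h_v\geq1/4$ and $z_v\geq1-4\delta$. Symmetrically, $h_{v'}\leq-4\delta$ implies $z_v\leq4\delta$. In these two cases, and also when $|h_{v'}|<4\delta$, the regret of $v$ in the polymatrix game is at most $4\delta n_1$.

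Take $\gamma:=\eta_0/(256n_1)$. By Lemma~\ref{lem:embed}(b), a solution $\sigma$ of \textsc{Find} gives a polymatrix profile $z(\sigma)|_{V_1}$ with regrets at most $12\gamma n_1<\eta_0/2$. Approximating its entries within $\eta_0/(6n_1)$ adds at most $\eta_0/2$ to the regrets. We can thus solve the \textsc{End-of-Line} instance. By \eqref{eq:size}, $\log^{D(1+\beta)}(1/\eps)=\tilde O(n_0)$. The total time is therefore $2^{\tilde O(n_0^{1-\kappa/(D(1+\beta))})}$, which contradicts ETH for PPAD.
\end{proof}

For one-dimensional types, Theorem~\ref{thm:scheme} and Theorem~\ref{thm:lower}(a) match up to a constant factor in the exponent as $\eps\to0$, including the dependence on $\rho$. Together with Theorem~\ref{thm:lower}(b), they settle polynomial-time solvability of \textsc{Best} for every smoothness class.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume ETH, and fix $N,L\geq2$, $D\geq1$ and $R$. The problem \textsc{Best} can be solved on $\G(N,L,D,R)$ in time polynomial in $1/\eps$ if and only if $D=1$ and $R$ is bounded. The `if' part does not need ETH.
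\end{theorem}
\begin{proof}
The `if' part is Theorem~\ref{thm:scheme} with $\beta=0$ and $\rho\geq\sup_jR_j$. For the `only if' part, we may assume $N=L=2$. Indeed, we can duplicate actions, add players who have zero utility and affect nobody, and replace $\eps$ by $\eps/N$. If $D=1$ and $R$ is unbounded, Theorem~\ref{thm:lower}(b) applies. If $D\geq2$, the class contains $\G(2,2,D,R^{1,0})$. Every polynomial in $1/\eps$ is less than $2^{c\log^D(1/\eps)}$ for small $\eps$, so Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\subsection{Algorithm to Compute the Best $\eps$-BNE of Analytic Games}
Algorithm~\ref{alg:best} collects the steps that solve \textsc{Best} in the analytic case. By the proof of Theorem~\ref{thm:scheme}, it always reaches its output line. It evaluates the utilities at only $(k+1)^N$ type profiles, where $k=O(\rho\log(\rho/\eps))$.

\begin{algorithm}[h]
\textbf{Input} a game $\Gamma\in\G(N,L,1,R^{\rho,0})$ and an accuracy $\eps$\;
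Set $\eta:=\eps/8$ and $\delta:=2\eta$, and compute $\tilde\Gamma$ and the interpolated welfare by Lemma~\ref{lem:interp}\;
Divide $[-2,2]$ into $\lceil4/\eta\rceil$ equal closed intervals\;
\For{each interval $J$, from the highest to the lowest}{
 \For{each shape}{
  Form the set $X$ of Theorem~\ref{thm:exact}, with the interpolated welfare constrained to $J$\;
  Compute a point in every connected component of $X$, and the root tables at these points\;
  \If{one of the points is valid}{
   Round its cutoffs as in Theorem~\ref{thm:scheme}, \textbf{output} the profile, and stop\;
  }
 }
}
\caption{Compute a pure $\eps$-BNE with near-optimal welfare\label{alg:best}}
\end{algorithm}

The exponent of the running time depends on $N$, $L$ and $\rho$, and we make no claim about speed in practice. Two questions are left open. For \textsc{Find} with one-dimensional types, Theorem~\ref{thm:lower}(c) does not cover unbounded sequences $R$ that grow more slowly than every power. For $D\geq2$, we have not proved an upper bound that matches Theorem~\ref{thm:lower}.

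\end{document}
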